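# Greedy optimization of functions that are nearly convex along lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms based on function values are studied for objective functions which, on each line of a Banach space, are within $O(\delta)$ of a convex function with smoothness of order $q$. In dimension $d$, these algorithms are shown to reach the accuracy $\delta^{1-1/q}\log^* d$, where $\log^*$ is the iterated logarithm. An example in $\ell_1^d$ shows that no algorithm with polynomially many evaluations does better. For functions given on a ball, the dependence on the dimension disappears exactly when the space is a K-space.

## 1 Introduction

Greedy methods are attractive in high dimensional optimization because their error bounds do not involve the dimension. DeVore and Temlyakov [5] showed that this remains true when the method sees only inexact values of the objective function. Their proofs, however, use the derivative of a smooth convex function lying behind these values, which the algorithms themselves never encounter. We determine how much of their result survives when no such function is assumed to exist.

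Let $X$ be a real Banach space and let $\mathcal D$ be a symmetric dictionary, that is, a set of unit vectors with $\mathcal D=-\mathcal D$ and dense span. Throughout, $1<q\le2$ and $0<\delta\le1$. We consider two algorithms for minimizing $E:X\to\mathbb R$, both starting at $G_0:=0$. The first is due to Zhang [15] and the second is from [5].

**Relaxed $E$-Greedy Algorithm with error $\delta$ (REGA($\delta$)).** The iterate $G_m$ minimizes $E$, to within $\delta$, among the points $(1-\lambda)G_{m-1}+\lambda g$ with $0\le\lambda\le1$ and $g\in\mathcal D$.

**$E$-Greedy Algorithm with Free Relaxation and error $\delta$ (EGAFR($\delta$)).** The iterate $G_m$ minimizes $E$, to within $\delta$, among the points $\alpha G_{m-1}+\beta g$ with $\alpha,\beta\in\mathbb R$ and $g\in\mathcal D$.

For us, $E$ is the function whose values are actually returned. We measure its convexity and smoothness by
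$$
JE(x,y,t):=(1-t)E(x)+tE(y)-E((1-t)x+ty),\qquad \Delta E(x,h):=JE(x-h,x+h,\tfrac12),
$$
where $0\le t\le 1$. There are two natural assumptions on the data.

**Global accuracy:** *There is a convex $\bar E$ with $\Delta\bar E(x,h)\le\|h\|^q$ and $|E-\bar E|\le\delta/2$.*

**Accuracy along lines:** *For all $x,y,h$ and $0\le t\le1$,*
$$
JE(x,y,t)\ge-\delta,\qquad \Delta E(x,h)\le\|h\|^q+\delta. \tag{1.1}
$$

We write $\mathcal F(\delta)$ for the class of functions satisfying (1.1). It contains every $E$ that satisfies the first assumption on each line separately, and up to constants the converse holds (Remark 2.4). Thus (1.1) expresses all that a single line search can tell about the first assumption.

Under global accuracy, Theorem 1.3 of [5] gives the error $O(m^{1-q})$ for $m\le\delta^{-1/q}$. The accuracy $\delta^{1-1/q}$ is therefore reached in every Banach space. Later work on inexact greedy steps, such as [4], [13], [14], also starts from an exactly convex and smooth objective.

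The classical way to pass from lines to the whole space is the Hyers–Ulam theorem [6]. In dimension $d$ it replaces $\delta$ by a multiple of $\delta\log d$ [3], and this logarithm cannot be removed [2]. That route leads to the accuracy $(\delta\log d)^{1-1/q}$.

The true loss is much smaller. Let $T_0:=1$ and $T_{j+1}:=2^{T_j}$, and let $\log^*z$ be the least $j$ with $T_j\ge z$.

**Theorem 1.1** *Let $E\in\mathcal F(\delta)$. Let $f$ be a convex combination of elements of $\mathcal D$ which lie in a subspace of dimension at most $d$, where $d\ge2$.*

*(i) For all $m\ge1$, the REGA($\delta$) satisfies*
$$
E(G_m)-E(f)\le32m^{1-q}+63\,\delta^{1-1/q}\log^*d.
$$

*(ii) For all $m\ge1$ and $M\ge1$, the EGAFR($\delta$) satisfies*
$$
E(G_m)-E(Mf)\le32M^qm^{1-q}+63M\delta^{1-1/q}\log^*d.
$$

One might expect $\log^*d$ to be an artifact of the proof. Our main result is that it is necessary for every method that uses polynomially many values. By an *algorithm* we mean any procedure that evaluates $E$ at adaptively chosen points of $X$ and returns a point $\hat x\in\operatorname{conv}\mathcal D$. We put $E^*:=\inf_{\operatorname{conv}\mathcal D}E$.

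**Theorem 1.2** *There are $c,C,\Gamma_0>0$, depending only on $q$, with the following property. Let $X=\ell_1^d$ and $\mathcal D=\{\pm e_i\}_{i=1}^d$, where $d\ge\delta^{-20}$. Let $r\ge3$ be an integer such that*
$$
\Gamma:=\log^*d-\log^*r\ge\Gamma_0 .
$$

*(i) There is a deterministic algorithm with at most $d^r$ evaluations such that*
$$
E(\hat x)-E^*\le C\,\Gamma\,\delta^{1-1/q}\quad\text{for all }E\in\mathcal F(\delta).
$$

*(ii) For every algorithm with at most $d^r$ evaluations, possibly randomized, there is a continuous $E\in\mathcal F(\delta)$ such that, with probability at least $1-2/d$,*
$$
E(\hat x)-E^*\ge c\,\Gamma\,\delta^{1-1/q}.
$$
*For this $E$, both greedy algorithms with exact minimization stay at $0$ forever, and their error obeys the same lower bound.*

For fixed $r$ and large $d$, the optimal error is thus of exact order $\delta^{1-1/q}\log^*d$, and the REGA($\delta$) attains it. In particular, the dimension free theorem of [5] does not extend to $\mathcal F(\delta)$ for any $\delta>0$. The dimensions needed to see this are enormous, as they must be by Theorem 1.1.

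Our last result identifies the spaces in which the dimension can be removed. A function $\omega:X\to\mathbb R$ is *quasi-linear* if
$$
\omega(ax)=a\,\omega(x)\quad(a\in\mathbb R),\qquad |\omega(x+y)-\omega(x)-\omega(y)|\le\|x\|+\|y\|.
$$
The space $X$ is a *K-space* if there is a $\kappa$ such that every quasi-linear $\omega$ satisfies $|\omega(x)-l(x)|\le\kappa\|x\|$ for some linear, possibly unbounded, $l$. The spaces $L_p$, $1<p<\infty$, are K-spaces by a theorem of Kalton [7]. So are $c_0$, $C[0,1]$ and $L_\infty$, by a theorem of Kalton and Roberts [8]. The space $\ell_1$ is not [7], [10].

Let $\mathcal F_{\rm loc}(\delta)$ consist of the functions on the ball $\|x\|\le3$ which satisfy (1.1) whenever the points involved lie in that ball.

**Theorem 1.3** *(i) If $X$ is a K-space, $E\in\mathcal F_{\rm loc}(\delta)$ and $f\in\operatorname{conv}\mathcal D$, then the REGA($\delta$) satisfies*
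$$
E(G_m)-E(f)\le32m^{1-q}+(64\kappa+37)\,\delta^{1-1/q},\qquad m\ge1.
$$

*(ii) If $X$ is not a K-space, then for all $m$ and $\delta$ there are a dictionary $\mathcal D$ and an $E\in\mathcal F_{\rm loc}(\delta)$ such that $E(x)-E^*\ge1$ for every $x=\sum_{i=1}^mc_ig_i$ with $g_i\in\mathcal D$ and $\sum|c_i|\le1$.*

Several of our tools are known. Sampling dictionary elements at random goes back to Maurey [9], and our example is built from Ribe's function [10]. Hiding the minimizer at a random location is the usual method for proving lower bounds with erroneous oracles. See [11], [12], which treat functions globally close to convex ones. The link between K-spaces and approximately affine functions on balls, which underlies Theorem 1.3, is studied in [1]. The new ingredients are the recursion in Lemma 2.2 and the construction of §3, which shows that this recursion is sharp.

We prove the upper bounds in §2, the lower bound in §3 and §4, and Theorem 1.3 in §5.

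## 2 Analysis of the greedy algorithms

All random vectors in this paper take finitely many values. We begin with the standard form of Jensen's inequality for approximately convex functions (see [3]).

**Lemma 2.1** *If $J\Phi\ge-1$ and the random vector $\zeta$ takes values in a subspace of dimension at most $d$, then*
$$
\Phi(x+\mathbb E\zeta)\le\mathbb E\,\Phi(x+\zeta)+\lceil\log_2(d+2)\rceil .
$$

**Proof:** By Carathéodory's theorem, applied to $(\zeta,\Phi(x+\zeta))$, we may assume that $\zeta$ takes at most $d+2$ values. Group them in pairs and replace each pair by its weighted mean. This raises the expectation of $\Phi$ by at most $1$. After $\lceil\log_2(d+2)\rceil$ rounds only $\mathbb E\zeta$ is left. $\Box$

A greedy step needs an inequality in the opposite direction.

**Lemma 2.2** *Let $\Phi\in\mathcal F(1)$. Let $\xi$ be a random vector with $\mathbb E\xi=0$ and $\|\xi\|\le1$, with values in a subspace of dimension at most $d$, where $d\ge2$. Let $S_n$ be the average of $n$ independent copies of $\xi$. Then, for $x\in X$ and $0\le j\le\log^*d$,*
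$$
\mathbb E\,\Phi(x+S_{T_j})-\Phi(x)\le13(\log^*d-j)+7.
$$

**Proof:** We may take $x=0$ and $\Phi(0)=0$. Put $a(n):=\mathbb E\,\Phi(S_n)$. It suffices to prove, for $n$ a power of two, that
$$
a(n)\le a(2^n)+13,\qquad\text{and}\qquad a(n)\le7\ \text{ if }n\ge d. \tag{2.1}
$$

Let the averages $S'_k$ be formed from further independent copies of $\xi$. Then $n(S_n-S'_n)$ is a sum of $n$ independent symmetric vectors of norm at most $2$. By (1.1), adding one such vector raises the expectation of $\Phi$ by at most $2^q+1\le5$. Hence
$$
\mathbb E\,\Phi(n(S_n-S'_n))\le5n. \tag{2.2}
$$

Since $S'_{2k}$ is the midpoint of two copies of $S'_k$, passing from $k$ to $2k$ raises $\mathbb E\,\Phi(n(S_n-S'_k))$ by at most $1$. At most $n$ doublings lead from $n$ to $2^n$, so
$$
\mathbb E\,\Phi(n(S_n-S'_{2^n}))\le6n.
$$
We also have $\Phi(z)\le\Phi(nz)/n+1$, and therefore $\mathbb E\,\Phi(S_n-S'_{2^n})\le7$. For $\|y\|\le1$ and any $z$, the two inequalities in (1.1) give
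$$
\Phi(y)\le2\Phi(y/2)+4\le\Phi(y-z)+\Phi(z)+6 .
$$
Taking $y=S_n$ and $z=S'_{2^n}$ proves the first part of (2.1).

If $n\ge d$, then $\lceil\log_2(d+2)\rceil\le n$. We apply Lemma 2.1 to $\zeta=-nS_n'$ with $S_n$ fixed. Together with (2.2), this gives $\mathbb E\,\Phi(nS_n)\le6n$, and so $a(n)\le7$. $\Box$

From now on we write
$$
u:=\delta^{1/q},\qquad \varepsilon:=\delta^{1-1/q},\qquad \lambda_m:=\max\{2/(m+1),\,u\}.
$$

**Lemma 2.3** *Let $E\in\mathcal F(\delta)$. Let $g$ be a random vector with $\|g\|\le1$ and mean $f$, and put $\xi:=(g-f)/2$. Suppose that a sequence $(G_m)$ and the points $x_m:=(1-\lambda_m)G_{m-1}+\lambda_mf$ satisfy, for all $m\ge1$,*
$$
E(G_m)\le\mathbb E\,E((1-\lambda_m)G_{m-1}+\lambda_mg)+\delta, \tag{2.3}
$$
$$
\mathbb E\,E(x_m+u\xi)\le E(x_m)+\Lambda\delta. \tag{2.4}
$$
*Then $E(G_m)-E(f)\le32m^{1-q}+(2\Lambda+23)\varepsilon$ for all $m\ge1$.*

**Proof:** Write $x=x_m$, $\lambda=\lambda_m$ and $p:=2\lambda/u$. The point $x$ is the convex combination of $x+u\xi$ and $x-2\lambda\xi$ with weights $p/(p+1)$ and $1/(p+1)$. Hence
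$$
E(x)-E(x-2\lambda\xi)\le p\,[E(x+u\xi)-E(x)]+(p+1)\delta.
$$
The smoothness inequality gives
$$
E(x+2\lambda\xi)-E(x)\le E(x)-E(x-2\lambda\xi)+8\lambda^q+2\delta.
$$
We also have $x+2\lambda\xi=(1-\lambda)G_{m-1}+\lambda g$ and $E(x)\le(1-\lambda)E(G_{m-1})+\lambda E(f)+\delta$. Taking expectations, we obtain
$$
E(G_m)\le(1-\lambda)E(G_{m-1})+\lambda E(f)+p(\Lambda+1)\delta+8\lambda^q+5\delta .
$$
Since $p\delta=2\lambda\varepsilon$ and $\delta\le\lambda\varepsilon$, the numbers $b_m:=E(G_m)-E(f)-(2\Lambda+7)\varepsilon$ satisfy
$$
b_m\le(1-\lambda_m)b_{m-1}+8\lambda_m^q .
$$

We claim that $b_m\le16\lambda_m^{q-1}$, which proves the lemma. For $m=1$ this holds because $\lambda_1=1$. For $m\ge2$ we have $\lambda_{m-1}\le\lambda_m/(1-\lambda_m/2)$. Therefore
$$
(1-\lambda_m)\lambda_{m-1}^{q-1}\le(1-\lambda_m/2)\lambda_m^{q-1},
$$
and the claim follows by induction. $\Box$

**Proof of Theorem 1.1:** Let $g$ be distributed according to the given convex combination. Both algorithms satisfy (2.3). Lemma 2.2 with $j=0$, applied to $\Phi(z):=E(uz)/\delta$, gives (2.4) with $\Lambda=13\log^*d+7$. This proves (i).

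For (ii), apply the same argument to the sequence $G_m/M$ and to the function $M^{-q}E(M\,\cdot)$, which lies in $\mathcal F(\delta M^{-q})$. $\Box$

**Proof of Theorem 1.2 (i):** Let $j:=\log^*r-2\ge0$ and $b:=T_j$. Choose $G_m$ to minimize $E$ among the points $(1-\lambda_m)G_{m-1}+\lambda_mg$, where $g$ runs over the averages of $b$ dictionary elements. Stop after $\lceil1/u\rceil\le d$ steps. Since $2^b<r<d$, the number of evaluations is at most
$$
d(2d)^b\le d^{b+2}\le d^r.
$$

Given $f\in\operatorname{conv}\mathcal D$, let $g$ be the average of $b$ independent random dictionary elements with a common distribution of mean $f$. Then (2.3) holds, and Lemma 2.2 gives (2.4) with $\Lambda=13(\Gamma+2)+7$. Lemma 2.3 finishes the proof. $\Box$

**Remark 2.4** On each line, parametrized with unit speed, a function $E\in\mathcal F(\delta)$ is within $3\delta$ of a convex function $\tilde v$ with $\Delta\tilde v(x,h)\le3|h|^q$.

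Indeed, the convex envelope $v$ of $E$ on the line is computed from pairs of points, so $E-\delta\le v\le E$. Thus $\Delta v(x,h)\le|h|^q+2\delta$. Let $\tilde v$ be the convolution of $v$ with the triangular probability density on $[-u,u]$. Then $0\le\tilde v-v\le3\delta$, and the bound on $\Delta\tilde v$ is clear for $|h|\ge u$. For $|h|\le u$ it follows from $\tilde v''=2u^{-2}\Delta v(\cdot,u)\le6u^{q-2}$.

## 3 A function without an approximate derivative

In this section and the next, all norms are $\ell_1$ norms, and $C$ denotes constants depending only on $q$. We write $\bar e$ for the average of the unit basis vectors of the space at hand.

We construct a function which is almost zero on sparse vectors of moderate size, yet decreases with a large slope along $\bar e$. It is a sum of many terms, each contributing a fixed amount of slope. Each term also has kinks, and (1.1) tolerates only a bounded number of these at one place. The next lemma confines the kinks of a term to a spherical shell, so that different terms can be given disjoint shells.

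**Lemma 3.1** *Let $\nu$ be an integer with $K:=\sqrt{\ln\nu}\ge100$. Let $\pi:\ell_1^n\to\ell_1^\nu$ be a linear map which takes basis vectors to basis vectors and $\bar e$ to $\bar e$. There is a continuous $H:\ell_1^n\to\mathbb R$ such that:*

*(a) $JH\ge-10/K$;*

*(b) $|H(x)-H(y)|\le6\|x-y\|+10/K$;*

*(c) $H(M\bar e)\le-M/2$ for all $M\ge0$;*

*(d) if $\|x\|\le K/10$ and $x$ has at most $k\ge1$ nonzero coordinates, then $|H(x)|\le K^{-2}(\ln k+2)\|x\|$;*

*(e) if $\|h\|\le K/20$ and $\|x\|\notin[K/20,\,2\nu^3]$, then $\Delta H(x,h)\le(1+\|h\|)/K$.*

**Proof:** For $y\in\ell_1^\nu$ write $s=s(y):=\sum y_i$, and consider the normalized Ribe function
$$
\Omega(y):=K^{-2}\Big(\sum_iy_i\ln|y_i|-s\ln|s|\Big),
$$
where $0\ln0:=0$. It satisfies $\Omega(ay)=a\,\Omega(y)$ for real $a$, and $\Omega(\bar e)=-1$.

For real $a,b$ we have
$$
\big|(a+b)\ln|a+b|-a\ln|a|-b\ln|b|\big|\le|a|+|b|.
$$
When $a,b$ have the same sign, this follows from the bound $\ln2$ for the entropy of two points. The general case follows because the left side is symmetric in $a$, $b$ and $-a-b$. Consequently,
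$$
|\Omega(y+z)-\Omega(y)-\Omega(z)|\le2K^{-2}(\|y\|+\|z\|). \tag{3.1}
$$

Suppose that $y$ has at most $k$ nonzero coordinates. Splitting $y$ into its positive and negative parts and using the entropy bound $\ln k$, we get
$$
|\Omega(y)|\le K^{-2}(\ln k+2)\|y\|. \tag{3.2}
$$
In particular, $|\Omega(y)|\le\frac32\|y\|$ for all $y$.

Next let $Py:=(2(y-s\bar e),\,s/4)\in\mathbb R^{\nu+1}$, so that $\|Py\|\le\frac{17}4\|y\|$. Define the convex functions
$$
\Psi(y):=\|Py\|-s,\qquad \tilde\Psi(y):=\sum_{i=1}^{\nu+1}\Big(\sqrt{(Py)_i^2+\nu^2}-\nu\Big)-s.
$$
They satisfy $\Psi-\nu(\nu+1)\le\tilde\Psi\le\Psi$. With $z:=y-s\bar e$, inequality (3.1) gives
$$
\Omega(y)\le-s+\tfrac32\|z\|+2K^{-2}(|s|+\|z\|).
$$
Hence
$$
\Psi(y)-\Omega(y)\ge(|s|+\|z\|)/5\ge\|y\|/5. \tag{3.3}
$$

We set
$$
H(x):=\max\Big\{\Omega(\pi x),\ \ \Psi(\pi x)-K,\ \ \tilde\Psi(\pi x)+\|x\|/K-K\Big\}.
$$
Since $\|\pi\|=1$, the second and third entries are convex and have Lipschitz constant at most $6$.

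(a) If one of these two entries gives the maximum at $(1-t)x+ty$, then $JH(x,y,t)\ge0$. For the remaining case, average the first two entries with weights $1-10K^{-2}$ and $10K^{-2}$. By (3.3), for every $x$,
$$
H(x)\ge\Omega(\pi x)+2K^{-2}\|\pi x\|-10/K.
$$
We use this at $x$ and at $y$, and apply (3.1) to $(1-t)\pi x$ and $t\pi y$.

(b) It suffices to bound $H(x)-H(y)$ from above. This is immediate unless $H(x)=\Omega(\pi x)$. In that case (3.3) forces $\|\pi x\|\le5K$, and (3.1) gives
$$
H(x)-H(y)\le\Omega(\pi x)-\Omega(\pi y)\le\tfrac32\|x-y\|+2K^{-2}(5K+\|x-y\|).
$$

(c) At $M\bar e$ the first entry equals $-M$, and the others are at most $-3M/4+M/K$.

(d) If $\|x\|\le K/10$, the last two entries are at most $6\|x\|-K\le-4\|x\|$. So $H(x)=\Omega(\pi x)$, and we apply (3.2).

(e) If $\|x\|<K/20$, then $H=\Omega\circ\pi$ at $x$ and at $x\pm h$. Thus (3.1) gives $\Delta H(x,h)\le1/K$.

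If $\|x\|>2\nu^3$, these three points have norm at least $\nu^3$. Since $\nu^3/K\ge K+\nu(\nu+1)$, the third entry is at least $\Psi\circ\pi$ at each of them, and so it gives the maximum. The second derivative of $\sqrt{t^2+\nu^2}$ is at most $1/\nu$. Therefore
$$
\Delta H(x,h)\le\frac{\|P\pi h\|^2}{2\nu}+\frac{\|h\|}K\le\frac{1+\|h\|}K .\qquad\Box
$$

We now add $L$ such functions. The point is that the constants in (3.4) below do not depend on $L$.

**Proposition 3.2** *Let $n_1,\dots,n_L$ be integers such that the numbers $K_j:=\sqrt{\ln n_j}$ satisfy $K_1\ge100$ and $K_{j+1}\ge n_j^4$. Put $n:=n_1\cdots n_L$. There is a continuous $W:\ell_1^n\to\mathbb R$ with $W(0)=0$ such that*
$$
JW\ge-1,\qquad \Delta W(x,h)\le C(1+\|h\|^q), \tag{3.4}
$$
$$
|W(x)-W(y)|\le6L\|x-y\|+1, \tag{3.5}
$$
$$
W(M\bar e)\le-LM/2,\qquad M\ge0, \tag{3.6}
$$
$$
|W(x)|\le1\quad\text{if }\|x\|\le K_1/10\text{ and }\#\operatorname{supp}x\le K_1. \tag{3.7}
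$$

**Proof:** Index the coordinates of $\ell_1^n$ by $\prod_j\{1,\dots,n_j\}$, and let $\pi_j$ send $e_{(i_1,\dots,i_L)}$ to $e_{i_j}$. Let $H_j$ be the function of Lemma 3.1 for $\pi_j$, and put $W:=\sum_jH_j$.

We have $K_{j+1}\ge2K_j$, and hence $\sum1/K_j\le1/50$. All assertions except the bound on $\Delta W$ follow by summing (a)–(d).

Fix $x$ and $h$. The intervals $[K_j/20,\,2n_j^3]$ are pairwise disjoint, so at most one contains $\|x\|$. Since $K_j\ge20\cdot2^j$, at most $\log_2(1+\|h\|)$ indices satisfy $\|h\|>K_j/20$. We use (b) for these exceptional indices and (e) for all the others. This gives
$$
\Delta W(x,h)\le6\|h\|\big(1+\log_2(1+\|h\|)\big)+1+\|h\|\le C(1+\|h\|^q),
$$
because $q>1$. $\Box$

## 4 Lower bounds for general algorithms

To prove Theorem 1.2 (ii), we place $W$ on a random set of coordinates. We then modify it so that a single evaluation, at a point of any size, is very unlikely to reveal anything about that set.

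**Proof of Theorem 1.2 (ii):** Let
$$
L:=\lfloor\Gamma/4\rfloor,\qquad n_L:=\lceil d^{1/20}\rceil,\qquad n_{j-1}:=\lfloor(\ln n_j)^{1/8}\rfloor,\quad j=L,\dots,2.
$$
Then $K_{j+1}\ge n_j^4$. For large $z$ we have $z^{1/20}\ge\log_2z$ and $\lfloor(\ln z)^{1/8}\rfloor\ge\log_2\log_2z$. If $\Gamma_0$ is large, downward induction therefore gives
$$
\log^*n_j\ge\log^*d-1-2(L-j),\qquad\text{and in particular}\quad \log^*n_1>\log^*r+2L.
$$
So $n_1$ exceeds the result of applying $z\mapsto2^z$ to $r$ a total of $2L$ times. By increasing $\Gamma_0$, we may thus assume that $L\ge16$ and that $K_1$ exceeds any prescribed power of $rL$, with exponent depending only on $q$. We use this freely below.

Since $n_1\cdots n_{L-1}\le n_{L-1}^2\le\ln n_L$, the product $n:=n_1\cdots n_L$ satisfies
$$
1/u\le d^{1/20}\le n\le d^{1/10}. \tag{4.1}
$$
Let $W$ be given by Proposition 3.2.

Fix a $C^2$ function $\psi_0$ which equals $t$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
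$$
\psi(t):=\tau\psi_0(t/\tau),\qquad \tau:=(C_1L)^{1/(q-1)}.
$$
For $0<|t|\le2\tau$ we have $|\psi''(t)|\le C/\tau$, while $(|t|^q)''\ge q(q-1)(2\tau)^{q-2}$. So we can choose $C_1=C_1(q)\ge1$ such that
$$
\text{both functions }\ |t|^q\pm6L\psi(t)\ \text{ are convex}. \tag{4.2}
$$

For an injection $\sigma:\{1,\dots,n\}\to\{1,\dots,d\}$ and $x\in\ell_1^d$, define
$$
Q(x):=\sum_{i=1}^d|x_i|^q,\qquad \psi_\sigma(x):=(\psi(x_{\sigma(i)}))_{i=1}^n,\qquad U(x):=W(\psi_\sigma(x)).
$$
By (3.5), $|U|\le CL\tau n+1\le B:=n^2$.

**Claim 1:** *$J(Q+U)\ge-2$ and $\Delta(Q+U)(x,h)\le C(1+\|h\|^q)$.*

By (3.5) and then (4.2),
$$
\big|JU(x,y,t)-JW(\psi_\sigma(x),\psi_\sigma(y),t)\big|\le6L\sum_{i=1}^n|J\psi(x_{\sigma(i)},y_{\sigma(i)},t)|+1\le JQ(x,y,t)+1 .
$$
Moreover $\Delta Q(x,h)\le\|h\|^q$, because $\frac12(|a+b|^q+|a-b|^q)\le|a|^q+|b|^q$. The claim now follows from (3.4) and the bound $|\psi'|\le C$.

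Next we remove the dependence on $\sigma$ far from the origin. Let
$$
\phi(z):=\max(z,0)\ \text{ for }|z|\ge B,\qquad \phi(z):=\frac{(z+B)^2}{4B}\ \text{ for }|z|\le B.
$$
With $V(x):=\|x\|-3B$, define
$$
F_\sigma:=Q+V+\phi(U-V),\qquad F_0:=Q+V+\phi(-V).
$$
Then $F_0\ge Q$, $F_0(0)=0$ and $|F_\sigma-F_0|\le|U|$. Since $|U|\le B$,
$$
F_\sigma(x)=Q(x)+U(x)\ \text{ if }\|x\|\le B,\qquad F_\sigma(x)=F_0(x)\ \text{ if }\|x\|\ge5B. \tag{4.3}
$$

**Claim 2:** *$JF_\sigma\ge-2$ and $\Delta F_\sigma(x,h)\le C(1+\|h\|^q)$.*

We have $F_\sigma=\mu(Q+U,Q+V)$, where $\mu(a,b):=b+\phi(a-b)$. The function $\mu$ is convex, is nondecreasing in each variable, and satisfies $\mu(a+c,b+c)=\mu(a,b)+c$. As $Q+V$ is convex, Claim 1 gives $JF_\sigma\ge-2$.

The last two properties of $\mu$ also give
$$
\Delta F_\sigma(x,h)\le\max\{\Delta(Q+U)(x,h),\,\Delta(Q+V)(x,h)\}+\sup_z\Delta\phi(z,w),
$$
where $2w:=(U-V)(x+h)-(U-V)(x-h)$. The maximum is at most $C(1+\|h\|^q)$. By (3.5), $|w|\le CL\|h\|+1$. Since $B^{q-1}\ge L^q$,
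$$
\Delta\phi(z,w)\le\min\{|w|,\,w^2/B\}\le B^{1-q}|w|^q\le C(1+\|h\|^q).
$$
This proves the claim.

**Claim 3:** *For fixed $x$ and uniformly random $\sigma$, the probability that $|F_\sigma(x)-F_0(x)|>3$ is at most $d^{-r-1}$.*

By (4.3) we may assume $\|x\|\le5B$. Call a coordinate $i$ heavy if $|x_i|>1/(6Ln)$. There are at most $30Ln^3\le n^4$ heavy coordinates. Let $k:=2r+2$. By (4.1), the probability that the range of $\sigma$ contains at least $k$ of them is at most
$$
n^k(n^4/d)^k\le d^{-k/2}=d^{-r-1}.
$$
Outside this event, $\psi_\sigma(x)=y+z$, where $y$ has at most $k\le K_1$ nonzero coordinates, $\|y\|\le Ck\tau\le K_1/10$, and $\|z\|\le1/(6L)$. Then $|U(x)|\le3$ by (3.7) and (3.5), proving the claim.

Finally, put
$$
\tilde F_\sigma:=F_0+\operatorname{sign}(F_\sigma-F_0)\,\max\{|F_\sigma-F_0|-3,\,0\}.
$$
This function is continuous and differs from $F_\sigma$ by at most $3$. By Claim 2, there is a $C_2=C_2(q)$ such that
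$$
E_\sigma(x):=C_2^{-1}\delta\,\tilde F_\sigma(x/u)
$$
belongs to $\mathcal F(\delta)$. We also let $E_0(x):=C_2^{-1}\delta F_0(x/u)\ge0$.

Consider $f:=\frac1n\sum_ie_{\sigma(i)}\in\operatorname{conv}\mathcal D$ and $R:=1/u\in[1,n]$. We have $\psi_\sigma(Rf)=R\bar e$ and $Q(Rf)\le R$. Thus (4.3) and (3.6) give
$$
\tilde F_\sigma(Rf)\le R-LR/2+3\le-LR/4.
$$
Hence, for every $\sigma$,
$$
E_\sigma^*\le-\frac{L}{4C_2}\,\delta^{1-1/q}. \tag{4.4}
$$

Now fix the random choices of the algorithm and run it on $E_0$. Its queries and its output form a set of at most $d^r+1$ points, which does not depend on $\sigma$. By Claim 3, with probability at least $1-2/d$ over $\sigma$, we have $E_\sigma=E_0$ on this set. In that event the run on $E_\sigma$ is the same, and $E_\sigma(\hat x)\ge0$.

Averaging over the random choices of the algorithm, we find one $\sigma$ for which $E_\sigma(\hat x)\ge0$ with probability at least $1-2/d$. Together with (4.4), this is the required lower bound.

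On the coordinate axes, $|U|\le1$ by (3.7), so $E_\sigma=E_0$ there. Thus $0$ is the unique minimizer of $E_\sigma$ on the union of the axes, and neither greedy algorithm with exact minimization leaves it. $\Box$

## 5 Spaces with dimension free bounds

In a K-space we can replace Lemma 2.2 by a linear approximation at the scale $u$.

**Proof of Theorem 1.3 (i):** Fix $x$ with $\|x\|\le1$, and let $\Phi(z):=(E(x+uz)-E(x))/\delta$ for $\|z\|\le1$. For $y,z$ in the unit ball,
$$
-1\le J\Phi(y,z,\tfrac12)\le2,\qquad -1\le J\Phi(y,z,t)\le6. \tag{5.1}
$$
Only the last inequality needs proof, and we may assume $t\le1/2$. Write $1/2=\theta t+(1-\theta)$, so that $\theta\ge1/2$. Approximate convexity gives $\theta J\Phi(y,z,t)\le J\Phi(y,z,\frac12)+1\le3$, as needed.

For unit vectors $e$ and real $s$, define
$$
\omega(se):=\frac s2\big(\Phi(e)-\Phi(-e)\big).
$$
For $|s|\le1$ we have
$$
\omega(se)-\Phi(se)=J\Phi\big(-e,e,\tfrac{1+s}2\big)-J\Phi\big(-e,e,\tfrac12\big),
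$$
so $|\omega-\Phi|\le7$ on the unit ball. By (5.1), $|J\omega(y,z,\frac12)|\le16$ there. By homogeneity, $\omega/32$ is quasi-linear.

Hence there is a linear $l$ with $|\Phi-l|\le32\kappa+7$ on the unit ball. As $\mathbb E\,l(\xi)=0$, condition (2.4) holds with $\Lambda=32\kappa+7$. For the REGA($\delta$), all points used in the proof of Lemma 2.3 have norm at most $3$. That lemma therefore applies and gives the result. $\Box$

**Proof of Theorem 1.3 (ii):** Let $M>13$. Take a quasi-linear $\omega$ for which no linear $l$ satisfies $|\omega-l|\le M\|\cdot\|$. There are finitely many nonzero vectors $x_i$ with
$$
\sum x_i=0,\qquad\sum\|x_i\|=1,\qquad\sum\omega(x_i)<-M. \tag{5.2}
$$
Otherwise, the function $x\mapsto\inf\{\sum(\omega(y_i)+M\|y_i\|):\sum y_i=x\}$ would be finite and sublinear. The Hahn–Banach theorem would give a linear $l\le\omega+M\|\cdot\|$. Since $\omega$ is odd, this contradicts its choice.

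Among the vectors $\pm x_i/\|x_i\|$, let $e$ maximize $\omega$, and put $w:=\omega(e)>M$. Define
$$
\mathcal D:=\{g:\ \|g\|=1,\ |\omega(g)|\le3\}.
$$

Every two-dimensional subspace containing $e$ meets $\mathcal D$. Indeed, choose in it a unit vector $v$ at distance $1$ from $\mathbb Re$, and then a unit vector $g=av+be$ with $a\,\omega(v)+bw=0$. We have $|a|\le1$ and $|b|\le2$, so $|\omega(g)|\le3$. Since $\pm e\notin\mathcal D$, every vector of $X$ has the form $\alpha g+\beta e$ with $g\in\mathcal D$.

Write $x_i=\alpha_ig_i+\beta_ie$. Quasi-linearity gives
$$
|\beta_iw-\omega(x_i)|\le\|x_i\|+4|\alpha_i|. \tag{5.3}
$$
As $|\omega(x_i)|\le w\|x_i\|$ and $w>13$, we get
$$
|\alpha_i|\le\|x_i\|+|\beta_i|\le2\|x_i\|+(\|x_i\|+4|\alpha_i|)/13,
$$
that is, $|\alpha_i|\le3\|x_i\|$. By (5.2) and (5.3), the point
$$
f:=-\tfrac13\sum\alpha_ig_i=\tfrac13\Big(\sum\beta_i\Big)e
$$
lies in $\operatorname{conv}\mathcal D$ and satisfies $\omega(f)\le(13-M)/3<0$. In particular $e\in\operatorname{span}\mathcal D$, so $\mathcal D$ is a symmetric dictionary.

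Let $E:=\delta\omega/3$. On the ball of radius $3$ we have $|JE|\le\delta$, so $E\in\mathcal F_{\rm loc}(\delta)$. If $x=\sum_{i=1}^mc_ig_i$ with $g_i\in\mathcal D$ and $\sum|c_i|\le1$, then adding the terms in pairs gives $|\omega(x)|\le3+\lceil\log_2m\rceil$. Therefore
$$
E(x)-E(f)\ge\frac\delta3\Big(\frac{M-13}3-3-\lceil\log_2m\rceil\Big),
$$
which exceeds $1$ for large $M$. $\Box$

The functions in this last proof are only shown to satisfy (1.1) on a ball, while those of §4 satisfy it on the whole space. We do not know whether every space that is not a K-space carries examples of the second kind.
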